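# Limits of the discrete RSB bounds on the maximum cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harangi improved the 1-RSB upper bound on the maximum cut of random $d$-regular graphs in two ways: by allowing fractional cavity fields, and by using a 2-RSB formula with finitely many atoms. We determine how far each device can go when the degree is large.

For any fixed number of RSB steps and any fixed closed set of fields containing $\pm1$, we find the best possible bound up to an error $o(1/d)$. Fractional fields gain a term of order $1/d$, and half-integers account for asymptotically three quarters of it. For every sufficiently large fixed $d$, we also show that the best 2-RSB bound with $n$ atoms exceeds the 2-RSB optimum by $\exp(-\Theta(\sqrt n))$.

## 1. Introduction

This paper is about the best estimates that replica symmetry breaking (RSB) formulas can give for the maximum cut of a random regular graph.

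For a graph $G$, let $\gamma(G)$ be the largest fraction of its edges that cross a cut. Let $\mathbb G_{N,d}$ be a uniformly chosen $d$-regular graph on $N$ vertices, with $d\ge3$. A 1-RSB upper bound on $\gamma(\mathbb G_{N,d})$ was predicted by Zdeborová and Boettcher [16] and proved by Coja-Oghlan et al. [3]. Harangi [8] lowered it for $3\le d\le7$ by a numerical search in two larger families of formulas. Such a search cannot tell how much is left to gain. For that one needs lower bounds valid for every choice of the parameters, and these are what we prove.

### 1.1. RSB formulas

An *$r$-step scheme* consists of:

- a probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_r$, where $\mathcal F_0$ is trivial;
- an $\mathcal F_r$-measurable *field* $u\in[-1,1]$;
- exponents $0\le\theta_1\le\dots\le\theta_r$.

Take independent copies, with fields $u_1,u_2,\dots$, and use the product filtration. For a bounded random variable $X$ put
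$$X^{(r)}=X,\qquad X^{(\ell-1)}=\frac1{\theta_\ell}\log\mathbb E\big[e^{\theta_\ell X^{(\ell)}}\,\big|\,\mathcal F_{\ell-1}\big],\qquad \mathcal E_\theta X=X^{(0)} .$$
Here and below, a zero exponent is understood as a limit. The *value* of the scheme is
$$B_d=1+\frac1d\,\mathcal E_\theta|u_1+\dots+u_d|-\frac12\,\mathcal E_\theta|u_1-u_2| .\tag{1}$$
The interpolation bound [8, Lemma 1.1 and Corollary 3.3] implies that $\gamma(\mathbb G_{N,d})\le B_d+o_N(1)$ with probability $1-o_N(1)$. Section 2 translates the formulas of [8] into (1).

For a closed set $T\subset[-1,1]$ containing $\pm1$, let $\Gamma_d(r,T)$ be the infimum of $B_d$ over all $r$-step schemes with $u\in T$. Write $T_M=\{i/M:-M\le i\le M\}$. The bound of [3] has $r=1$ and $T=T_1$. The tweaked 1-RSB bounds of [8] have $r=1$ and $T=T_M$, and they were evaluated for $M=2$. The 2-RSB bounds of [8] have $r=2$ and $T=T_1$.

### 1.2. Fractional fields

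The answer involves the zero-temperature Parisi functional. Let $Z$ be a standard Gaussian. For $0\le y_1\le\dots\le y_r$ and $0\le v_0\le\dots\le v_r\le1$, define
$$\varphi_r(x)=|x|,\qquad\varphi_{\ell-1}(x)=\frac1{y_\ell}\log\mathbb E\exp\Big(y_\ell\,\varphi_\ell\big(x+\sqrt{v_\ell-v_{\ell-1}}\,Z\big)\Big),$$
$$\mathcal P(y,v)=\varphi_0(0)-\frac14\sum_{\ell=1}^ry_\ell\,(v_\ell^2-v_{\ell-1}^2).$$
Let $P_r$ be the minimum of $\mathcal P$ subject to $v_0=0$ and $v_r=1$. Let $\rho_r$ be the largest value of $\partial\mathcal P/\partial v_r$ at a minimizer. Lemma 2.3 shows that both exist, that $P_{r+1}<P_r$, and that $\rho_r>0$. Numerically, $P_1\approx0.7688$ and $\rho_1\approx0.180$.

**Theorem 1.1.** *Fix $r\ge1$ and a closed set $T\subset[-1,1]$ containing $\pm1$. As $d\to\infty$,*
$$\Gamma_d(r,T)=\frac12+\frac{P_r}{\sqrt d}-c(T)\,\frac{\rho_r^2}{d}+o\Big(\frac1d\Big),\qquad c(T)=\frac23-\frac1{12}\sum_I|I|^3,$$
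*where $I$ runs over the components of $[-1,1]\setminus T$. The expansion is attained by schemes in which each of the first $r-1$ steps is a choice between two atoms.*

So the most that fractional fields can gain over integer ones is $(1+o(1))\rho_r^2/(6d)$. The grid $T_M$ obtains the share $1-M^{-2}$ of this gain, whatever $r$ is. By convexity of $|I|^3$, no set of $2M+1$ fields has a larger coefficient.

| $T$ | $\{\pm1\}$ | $T_1$ | $T_2$ | $T_3$ | $[-1,1]$ |
|---|---|---|---|---|---|
| $c(T)$ | $0$ | $1/2$ | $5/8$ | $35/54$ | $2/3$ |
| share of the gain over $T_1$ | | $0$ | $3/4$ | $8/9$ | $1$ |

*Table 1. The effect of the set of fields as $d\to\infty$.*

An additional RSB step gains a term of the larger order $d^{-1/2}$. In particular, for large $d$ a 2-RSB formula with two atoms beats every tweaked 1-RSB bound.

### 1.3. Number of atoms

Let $\Delta$ be the simplex of probability vectors $q=(q^-,q^0,q^+)$. For a sequence $\sigma$ of signs from $\{-,0,+\}$, let $k(\sigma)$ be the smaller of its number of minuses and its number of pluses. Following [8], put
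$$F^{\rm star}(q_1,\dots,q_d)=\sum_\sigma q_1^{\sigma_1}\cdots q_d^{\sigma_d}z^{k(\sigma)},\qquad F^{\rm edge}(q_1,q_2)=1-(1-z)(q_1^-q_2^-+q_1^+q_2^+).$$
For $z,m\in(0,1)$ and a probability measure $\pi$ on $\Delta$, the 2-RSB bound is
$$1+\frac{2\,\mathcal R(\pi)}{d\log(1/z)},\qquad\mathcal R(\pi)=\frac1m\log\int(F^{\rm star})^m\,d\pi^{d}-\frac d{2m}\log\int(F^{\rm edge})^m\,d\pi^2 .\tag{2}$$
Its infimum is $\Gamma_d(2,T_1)$. Let $\Gamma_d^{(n)}$ be the infimum when $\pi$ has at most $n$ atoms. This is the best bound that [8, Theorem 1.2] gives for that $n$.

Call $d$ *nondegenerate* if the infimum of (2) becomes strictly larger when $\pi$ is confined to the segment $\{q^0=0\}$, and also when it is confined to the segment $\{q^-=q^+\}$.

**Theorem 1.2.** *Every sufficiently large $d$ is nondegenerate. For each nondegenerate $d\ge3$ there are $c,C>0$, depending on $d$, such that*
$$e^{-C\sqrt n}\le\Gamma_d^{(n)}-\Gamma_d(2,T_1)\le Ce^{-c\sqrt n}\qquad\text{for all }n\ge1 .$$

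The upper estimate agrees with the observation in [8] that a few atoms go a long way. The lower estimate shows that, in these degrees, no finite number of atoms is optimal. Getting within $\delta$ of the optimum takes $\Theta(\log^2(1/\delta))$ atoms.

Our threshold for $d$ is not explicit. The parameters reported in [8] lie off both segments, which suggests that the degrees $3\le d\le7$ are nondegenerate too. We do not prove this.

### 1.4. Comparison with earlier work

Dembo, Montanari and Sen [5] showed that the true cut fraction is $\frac12+P_*/\sqrt d+o(d^{-1/2})$, and $P_*=\inf_rP_r$ by the formula of Auffinger and Chen [1]. For diluted even-spin models, the infimum of the RSB bounds over all depths is now known to be exact [12, 13]. These results do not describe the bounds at a fixed depth.

The replica method predicts a correction of the order seen in Theorem 1.1. De Dominicis and Goldschmidt [4] and Lai and Goldschmidt [9] computed such corrections for spin glasses with at most two RSB steps; see also [14]. The role of integer and non-integer fields is discussed in [10, 11]. Those non-rigorous calculations concern particular stationary points. As far as we know, a lower bound over all parameters, the formula for $c(T)$, and the rate in Theorem 1.2 have not appeared before.

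## 2. Schemes and the Parisi functional

This section collects three preliminary facts. The maps $X\mapsto X^{(\ell)}$ are monotone, and they are additive on functions of different copies.

**Lemma 2.1.** *Let $g$ be a bounded $\mathcal F_r$-measurable function of one copy. Adding $g_1+\dots+g_d$ and $g_1+g_2$ inside the two terms of (1) gives the value of a scheme with the same filtration, field and exponents, under an equivalent probability measure.*

*Proof.* Tilt each copy by the density
$$\exp\sum_\ell\theta_\ell\big(g^{(\ell)}-g^{(\ell-1)}\big).\tag{3}$$
By downward induction, $(X+\sum g_i)^{(\ell)}=\tilde X^{(\ell)}+\sum g_i^{(\ell)}$, where the tilde refers to the tilted measure. The constants $g^{(0)}$ cancel in (1). ∎

Tilting by $-g$ undoes the change. We will also use that the derivative of $\mathcal E_\theta$ at $g$ is the expectation under the density (3).

Now set $z=e^{-2\theta_r}$, and take the ratios $\theta_{\ell-1}/\theta_\ell$ as Parisi parameters. The bounds of [8, Corollary 3.3 and Section 4] become (1) with $g=-|u|$ added as in the lemma. So the two families of bounds have the same infima. For $r=2$ and $T=T_1$, the measure $\pi$ is the distribution of the conditional law of $u$ given $\mathcal F_1$. The tilt does not increase the number of its atoms, and it preserves both segments of Section 1.3.

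**Lemma 2.2.** *For all $d$ and $r$ we have $\Gamma_d(r+1,\{\pm1\})\le\Gamma_d(r,[-1,1])$.*

*Proof.* Append a step with exponent $\theta$, in which a new field $\sigma=\pm1$ is drawn with probability proportional to $e^{\theta\sigma u}$. As $\theta\to\infty$, uniformly,
$$\Big|\sum\sigma_i\Big|^{(r)}\to\Big|\sum u_i\Big|+\sum(1-|u_i|),\qquad|\sigma_1-\sigma_2|^{(r)}\to|u_1-u_2|+2-|u_1|-|u_2| .$$
The extra terms are cancelled by tilting the original scheme beforehand. ∎

In particular, (1) is a valid bound for fractional fields at every depth.

The strict inequality in the next lemma comes from adding a jump near $1$, an idea of Auffinger, Chen and Zeng [2].

**Lemma 2.3.** *We have $P_{r+1}<P_r$. The minimizers defining $P_r$ form a nonempty compact set. At each of them, $v_0<v_1<\dots<v_r$ and $\partial\mathcal P/\partial v_r>0$.*

*Proof.* Assume inductively that $P_r<P_j$ for $1\le j<r$. For $0\le j<r$ we have $\varphi_j(x)\ge|x|+\frac12\sum_{\ell>j}y_\ell(v_\ell-v_{\ell-1})$. When $v_r=1$, it follows that
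$$\mathcal P(y,v)\ge\mathcal P(y_1,\dots,y_j;v_0,\dots,v_j)+\tfrac14y_{j+1}(1-v_j)^2 .$$
Suppose that along a minimizing sequence $y_1,\dots,y_j$ stay bounded and $y_{j+1}\to\infty$. Then $v_j\to1$. This is impossible for $j=0$, and for $j\ge1$ it gives $P_r\ge P_j$. So minimizing sequences are bounded, which proves existence and compactness. A step with $v_\ell=v_{\ell-1}$ could be deleted, so a minimizer has none.

Let $G_y(x,V)=y^{-1}\log\mathbb Ee^{y|x+\sqrt VZ|}$, and let $p_V$ be the density of $\sqrt VZ$. The heat equation gives
$$\partial_VG_y=\frac y2+p_V(x)e^{-yG_y}>\frac y2 .$$
The derivative $\partial\varphi_0(0)/\partial v_r$ is an average of this expression with $y=y_r$. Hence $\partial\mathcal P/\partial v_r>0$.

Finally, take a minimizer and raise its exponent from $y=y_r$ to $y+1$ on $[1-\delta,1]$. The Gaussian logarithmic Sobolev inequality gives $\partial_yG_y(x,\delta)\le\delta/2$, so $G_{y+1}-G_y\le\delta/2$ for all $x$. For $|x|\le\sqrt\delta$ and small $\delta$,
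$$G_{y+1}-G_y=\tfrac12\operatorname{Var}|x+\sqrt\delta Z|+O(\delta^{3/2})\le(\tfrac12-c)\delta .$$
Under the tilted measure, the Gaussian walk lies in this window at time $1-\delta$ with probability at least $c\sqrt\delta$. So $\varphi_0(0)$ grows by at most $\delta/2-c'\delta^{3/2}$. The subtracted sum grows by $\delta/2-\delta^2/4$. Therefore $P_{r+1}<P_r$. ∎

## 3. Large degrees

In this section $r$ is fixed and the scheme may depend on $d$. Put
$$\varepsilon=d^{-1/2},\quad y_\ell=\theta_\ell/\varepsilon,\quad\mu_\ell=\mathbb E[u\mid\mathcal F_\ell],\quad v_\ell=\mathbb E\mu_\ell^2,\quad h_\ell=\varepsilon\sum_{i=1}^d\mu_{\ell,i}.$$
Then $B_d=\frac12+\varepsilon W$, where
$$W=\mathcal E_y|h_r|+\frac{1-\mathcal E_\theta|u_1-u_2|}{2\varepsilon}.\tag{4}$$
We expand the two terms for bounded $y$, and then show that unbounded $y$ cannot be optimal.

### 3.1. The star term

We need an error $o(\varepsilon)$, although $|x|$ is not smooth and the fields may lie on a lattice.

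**Lemma 3.1.** *Let $\xi_1,\dots,\xi_d$ be independent and centered, with $|\xi_i|\le2$. Put $S=\varepsilon\sum\xi_i$, $V=\operatorname{Var}S$ and $\kappa=d^{-1}\sum\mathbb E\xi_i^3$. Let $\varphi$ be even, convex and $1$-Lipschitz. If $0\le y\le Y$ and $V\ge c_0>0$, then*
$$\frac1y\log\mathbb Ee^{y\varphi(x+S)}=G(x,V)+\varepsilon\kappa H(x,V)+O(\varepsilon^{3/2}).$$
*Here $G(x,V)=y^{-1}\log\mathbb Ee^{y\varphi(x+\sqrt VZ)}$, and the function $H$, which is determined by $y$ and $\varphi$, is odd in $x$. The implied constant and the functions $H,\partial_VH,\partial_VG,\partial_V^2G$ are bounded in terms of $Y$ and $c_0$.*

*Proof.* Let $\chi$ be the characteristic function of $S$. Let $\nu$ be the signed measure with density $p_V-\varepsilon\kappa p_V'''/6$, and let $\chi_0$ be its Fourier transform. Since $|s|=\pi^{-1}\int(1-\cos\omega s)\,\omega^{-2}d\omega$,
$$\sup_a\Big|\mathbb E|S-a|-\int|s-a|\,d\nu\Big|\le\frac1\pi\int\frac{|\chi-\chi_0|}{\omega^2}\,d\omega .\tag{5}$$
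For $|\omega|\le c/\varepsilon$, Taylor expansion of $\log\chi$ gives $|\chi-\chi_0|\le C\varepsilon^2(\omega^4+\omega^6)e^{-V\omega^2/4}$.

For larger $\omega$ we argue as Esseen [6]. The symmetrized laws of the $\xi_i$, averaged over $i$, give mass at least $c$ to $\{c\le|s|\le4\}$. So for some probability measure $\lambda$ on this set, Jensen's inequality gives
$$|\chi(t/\varepsilon)|\le\exp\Big(-\frac12\sum_i\big(1-|\mathbb Ee^{\mathrm it\xi_i}|^2\big)\Big)\le\int e^{-c'd(1-\cos ts)}\,d\lambda(s).$$
The integral of the right side over any unit interval of $t$ is $O(\varepsilon)$. Thus $\int_{|\omega|>c/\varepsilon}|\chi|\,\omega^{-2}d\omega=O(\varepsilon^2)$, and (5) is $O(\varepsilon^2)$.

Now let $\psi(s)=(e^{y(\varphi(x+s)-\varphi(x))}-1)/y$. Up to an affine function, $\psi$ is the integral against $\psi''(da)$ of the functions $(s-a)_+$ for $a>0$ and $(a-s)_+$ for $a\le0$. On each of these, the law of $S$ and $\nu$ differ by at most $C\min(\varepsilon^2,e^{-a^2/10})$, by (5) and Hoeffding's inequality. On affine functions they agree. Also
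$$|\psi''|(da)\le e^{Y|a|}\big(Y\,da+\varphi''(x+da)\big),$$
and $\varphi''$ has mass at most $2$. Hence $\mathbb E\psi(S)=\int\psi\,d\nu+O(\varepsilon^{3/2})$.

Substituting this into $\varphi(x)+y^{-1}\log(1+y\,\mathbb E\psi(S))$ gives the expansion, with
$$H=-\frac{\int\psi\,p_V'''}{6\big(1+y\int\psi\,p_V\big)} .$$
This is odd in $x$ because $\varphi$ is even. The stated bounds follow by differentiating $p_V$, since $|\psi(s)|\le|s|e^{Y|s|}$ and $1+y\psi(s)\ge e^{-Y|s|}$. ∎

**Lemma 3.2.** *If $y_r$ is bounded, then $\mathcal E_y|h_r|=\varphi_0(h_0)+o(1)$. If in addition $h_0\to0$ and all $v_\ell-v_{\ell-1}$ are bounded away from zero, then the error is $o(\varepsilon)$.*

*Proof.* Define the uniformly bounded variables
$$D_\ell=\frac1{y_\ell}\log\mathbb E\big[e^{y_\ell\varphi_\ell(h_\ell)}\mid\mathcal F_{\ell-1}\big]-\varphi_{\ell-1}(h_{\ell-1}),\qquad D=\sum_\ell D_\ell .$$
Let $\mathbb Q$ be the probability measure with density
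$$\Lambda=\exp\sum_\ell y_\ell\big(\varphi_\ell(h_\ell)-\varphi_{\ell-1}(h_{\ell-1})-D_\ell\big).$$
We have $\Lambda\le C\exp(C\sum|h_\ell-h_{\ell-1}|)$, so $\Lambda$ is bounded in every $L^p$ with $p<\infty$. Downward induction shows that $\mathcal E_y|h_r|-\varphi_0(h_0)$ equals $\mathcal E_yD$ computed under $\mathbb Q$. Therefore
$$\mathcal E_y|h_r|-\varphi_0(h_0)=\mathbb E[\Lambda D]+O\big(\mathbb E[\Lambda D^2]\big).$$

Apply Lemma 3.1 to $S=h_\ell-h_{\ell-1}$, conditionally on $\mathcal F_{\ell-1}$. The corresponding $V_\ell$ and $\kappa_\ell$ are averages of $d$ bounded i.i.d. variables, and $\mathbb EV_\ell=v_\ell-v_{\ell-1}$. When $V_\ell<c_0$, both the conditional log-moment and $G(h_{\ell-1},V_\ell)$ are within $C\sqrt{c_0}$ of $\varphi_\ell(h_{\ell-1})$. Moreover, $G$ is Lipschitz in $\sqrt V$. As $c_0$ is arbitrary, $D\to0$ in every $L^p$. This proves the first claim.

Under the additional assumptions, Lemma 3.1 gives, in every $L^p$,
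$$\frac{D_\ell}\varepsilon=\partial_VG(h_{\ell-1},\mathbb EV_\ell)\,\frac{V_\ell-\mathbb EV_\ell}\varepsilon+(\mathbb E\kappa_\ell)\,H(h_{\ell-1},\mathbb EV_\ell)+o(1).$$
In particular $\mathbb E[\Lambda D^2]=O(\varepsilon^2)$. Pass to a subsequence along which the parameters and the relevant moments converge. The vector of all $h_\ell$ and $(V_\ell-\mathbb EV_\ell)/\varepsilon$ then tends to a centered Gaussian vector. In the limit, $\Lambda$ is an even function of this vector and $D/\varepsilon$ is an odd one. By uniform integrability, $\mathbb E[\Lambda D]=o(\varepsilon)$. ∎

### 3.2. The edge term

For $|x|<1$ let $f(x)=\mathbb P(u\le x)-\frac12$, and put $\Pi=\int_{-1}^1f^2$. Fubini's theorem gives
$$\mathbb Eu=-\int f,\qquad1-v_r=2\int xf,\qquad1-\mathbb E|u_1-u_2|=2\Pi .\tag{6}$$
Let $X$ be bounded, with martingale differences $\eta_\ell=\mathbb E[X|\mathcal F_\ell]-\mathbb E[X|\mathcal F_{\ell-1}]$. Expanding one step at a time, we get
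$$\mathcal E_\theta X=\mathbb EX+\frac12\sum_\ell\theta_\ell\mathbb E\eta_\ell^2+\frac16\sum_\ell\theta_\ell^2\mathbb E\eta_\ell^3+\frac12\sum_{k<\ell}\theta_k\theta_\ell\mathbb E\eta_k\eta_\ell^2+O(\theta_r^3).\tag{7}$$

**Lemma 3.3.** *If $y_r$ is bounded, then*
$$\frac{1-\mathcal E_\theta|u_1-u_2|}{2\varepsilon}=(1+O(\varepsilon))\frac\Pi\varepsilon-\frac14\sum_\ell y_\ell(v_\ell^2-v_{\ell-1}^2)+\frac{\varepsilon J}2+O(\varepsilon^2)$$
*with $J$ bounded. If $\Pi\to0$, then $J\ge-o(1)$. If moreover $\mathbb E\mu_k\mu_\ell^2=0$ for $1\le k\le\ell<r$, then $J=o(1)$.*

*Proof.* Write $|u_1-u_2|=1-u_1u_2-R$, where $R=(1-\max u_i)(1+\min u_i)\ge0$. By (6), $\mathbb ER=2\Pi-v_0$. The densities (3) are $1+O(\varepsilon)$, so
$$\mathcal E_\theta|u_1-u_2|=1+\mathcal E_\theta(-u_1u_2)-(1+O(\varepsilon))\,\mathbb ER .$$
Apply (7) to $X=-u_1u_2$. With $a_{k,\ell}=(\mathbb E\mu_k\mu_\ell^2)^2$ for $k\le\ell$, we obtain the expansion with
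$$J=\frac16\sum_\ell y_\ell^2(a_{\ell,\ell}-3a_{\ell-1,\ell}+2a_{\ell-1,\ell-1})+\frac12\sum_{k<\ell}y_ky_\ell(a_{k,\ell}-a_{k,\ell-1}-a_{k-1,\ell}+a_{k-1,\ell-1}).$$
If $\Pi\to0$, then $\mathbb Eu\to0$ and $\mathbb Eu^2\to1$ by (6). So all $a_{0,\ell}$ and $a_{k,r}$ tend to zero. Collecting the remaining terms,
$$J=\frac16\sum_{1\le\ell<r}(y_{\ell+1}-y_\ell)(2y_{\ell+1}-y_\ell)a_{\ell,\ell}+\frac12\sum_{1\le k<\ell<r}(y_{k+1}-y_k)(y_{\ell+1}-y_\ell)a_{k,\ell}+o(1).$$
All the coefficients are nonnegative. ∎

### 3.3. Large exponents

If some $y_\ell$ are unbounded, the two terms of (4) may be large and nearly cancel. The next lemma removes those steps without expanding them.

**Lemma 3.4.** *Let $0\le j<r$ and $0<\lambda\le\min(1,\theta_{j+1})$. Define $t\in[-1,1]$ and $g$ by $(\pm u)^{(j)}=g\pm t$. Then*
$$\Big|\sum u_i\Big|^{(j)}\ge\Big|\sum t_i\Big|+\sum g_i,$$
$$|u_1-u_2|^{(j)}\le g_1+g_2+1-t_1t_2-\frac\lambda2(1-t_1^2)(1-t_2^2)+C\lambda^2,$$
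*where $C$ is an absolute constant.*

*Proof.* The first inequality follows from $|\sum u_i|\ge\pm\sum u_i$. For the second, consider the bilinear form
$$Q(a,b)=\frac{e^{2\lambda}(a_+b_-+a_-b_+)-a_+b_+-a_-b_-}{2\sinh2\lambda}.$$
Let $a^{\ell}_\pm=\exp(\lambda(\pm u_1)^{(\ell)})$, and define $b^\ell_\pm$ in the same way from $u_2$. We claim that
$$\exp\big(\lambda|u_1-u_2|^{(\ell)}\big)\le Q(a^\ell,b^\ell)\qquad(j\le\ell\le r).\tag{8}$$

For $\ell=r$, direct substitution gives equality when $u_1=\pm1$. Each difference $Q-e^{\pm\lambda(u_1-u_2)}$ is a linear combination of $e^{\lambda u_1}$ and $e^{-\lambda u_1}$. It is nonnegative at both ends of $[-1,1]$, hence on the whole interval.

Passing from $\ell$ to $\ell-1$ replaces $e^{\lambda X^{(\ell)}}$ by its conditional $L^p$ norm, where $p=\theta_\ell/\lambda\ge1$. At every level, the ratios $a_+/a_-$ and $b_+/b_-$ lie in $[e^{-2\lambda},e^{2\lambda}]$. So $Q$ has nonnegative coefficients in either argument when the other is fixed. Minkowski's inequality, applied to one copy and then to the other, gives the induction step.

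At $\ell=j$, the right side of (8) equals
$$e^{\lambda(g_1+g_2+1)}\Big(\frac{\cosh\lambda t_1\cosh\lambda t_2}{\cosh\lambda}-\frac{\sinh\lambda t_1\sinh\lambda t_2}{\sinh\lambda}\Big).$$
The bracket is $1-\lambda t_1t_2+\frac12\lambda^2(t_1^2+t_2^2-1)+O(\lambda^3)$. Taking logarithms finishes the proof. ∎

**Lemma 3.5.** *Consider $r$-step schemes with $d\to\infty$ and $\limsup W\le P_r$. Then $y$ is bounded, $\Pi\to0$ and $h_0\to0$. Every limit point of $(y,v)$ is a minimizer defining $P_r$.*

*Proof.* Suppose that along a subsequence $y_1,\dots,y_j$ are bounded and $y_{j+1}\to\infty$. Fix $Y>0$ and apply Lemma 3.4 with $\lambda=Y\varepsilon$. Remove $g$ by Lemma 2.1. This leaves a $j$-step scheme with field $t$, which does not depend on $Y$. Denote its second moments by $v'_0,\dots,v'_j$.

The function $\varphi_0$ is even and convex, so it is smallest at $0$. Hence Lemma 3.2 and (7) give
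$$W\ge\mathcal P(y_1,\dots,y_j;v')+\frac{v_0'}{2\varepsilon}+\frac Y4(1-v_j')^2-o(1).$$
Since $Y$ is arbitrary, $v_0'\to0$ and $v_j'\to1$. For $j=0$ this is a contradiction. For $j\ge1$ it gives $\liminf W\ge P_j>P_r$, again a contradiction. So $y$ is bounded.

Lemmas 3.2 and 3.3 now give
$$W\ge\mathcal P(y,v)+\big(\varphi_0(h_0)-\varphi_0(0)\big)+\frac\Pi{2\varepsilon}-o(1).$$
Thus $\Pi\to0$, and (6) shows that $v_0\to0$ and $v_r\to1$. It follows that all limit points are minimizers and that $\varphi_0(h_0)-\varphi_0(0)\to0$. At a minimizer, $\varphi_0$ is even, convex, real analytic and at least $|x|$. So $0$ is its only minimum, and $h_0\to0$. ∎

### 3.4. The optimal fields

*Proof of Theorem 1.1.* Let $x_T(x)=x$ on $T$, and let $x_T$ equal the midpoint of $I$ on each component $I$ of $[-1,1]\setminus T$. Then $x_T$ is nondecreasing, $\int x_T=0$, and $\int x_T^2=c(T)$. If $u\in T$, then $f$ is constant on each $I$. So (6) and the Cauchy–Schwarz inequality give
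$$1-v_r=2\int x_Tf\le2\sqrt{c(T)\,\Pi}.\tag{9}$$

*Upper bound.* Take a minimizer $(y,v^*)$ at which $\partial\mathcal P/\partial v_r=\rho_r$. Let $\mu_0=0,\mu_1,\dots,\mu_{r-1}$ be the martingale with $\mu_\ell=\pm\sqrt{v^*_\ell}$.

Given $\mathcal F_{r-1}$, let the law of $u$ on $(-1,1)$ be the Stieltjes measure $\varepsilon\rho_r\,dx_T$, which is carried by $T$. Put the remaining mass on $\pm1$ so that the conditional mean is $\mu_{r-1}$. This is possible for large $d$ because $v^*_{r-1}<1$.

Since $\mathbb Eu=0$, we have $f=\varepsilon\rho_rx_T$ almost everywhere. Hence $\Pi=\varepsilon^2\rho_r^2c(T)$ and $1-v_r=2\varepsilon\rho_rc(T)$. Lemmas 3.2 and 3.3 yield
$$W=P_r-\rho_r(1-v_r)+\frac\Pi\varepsilon+o(\varepsilon)=P_r-\varepsilon c(T)\rho_r^2+o(\varepsilon).$$

*Lower bound.* Take schemes whose values are within $o(1/d)$ of $\Gamma_d(r,T)$. By the upper bound, Lemma 3.5 applies. Pass to any subsequence along which $(y,v)$ converges to a minimizer, and let $\rho\in(0,\rho_r]$ be the value of $\partial\mathcal P/\partial v_r$ there. The sharper parts of Lemmas 3.2 and 3.3 give
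$$W\ge\mathcal P(y,v)+(1-o(1))\frac\Pi\varepsilon-o(\varepsilon).$$
Near the minimizer, $\mathcal P$ is continuously differentiable in $v$, and $v_0=\varepsilon^2h_0^2=o(\varepsilon)$. Moving $v_0$ to $0$ and $v_r$ to $1$ therefore shows that
$$\mathcal P(y,v)\ge P_r-(\rho+o(1))(1-v_r)-o(\varepsilon).$$
Insert (9) and minimize over $\sqrt\Pi$. The result is $W\ge P_r-\varepsilon c(T)\rho_r^2-o(\varepsilon)$. ∎

## 4. Discrete 2-RSB bounds

We first check that large degrees are nondegenerate. Confining $\pi$ to $\{q^0=0\}$ gives $\Gamma_d(2,\{\pm1\})$, which exceeds $\Gamma_d(2,T_1)$ for large $d$ by Theorem 1.1. Confining $\pi$ to $\{q^-=q^+\}$ forces $v_1=0$. By Lemmas 3.5 and 2.3, such schemes have $W\ge P_2+c$ for some $c>0$ and all large $d$.

From now on $d$ is a fixed nondegenerate degree. Formula (2) extends continuously to $m\in[0,1]$. The *excess* of a triple $(z,m,\pi)$ is its value in (2) minus $\Gamma_d(2,T_1)$.

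**Lemma 4.1.** *Any sequence of triples with excess tending to zero has a subsequence converging to a minimizer with $0<z<1$ and $0\le m<1$. The support of the limiting measure contains a point with $q^0>0$, a point with $q^-\ne q^+$, and a point that is not a vertex of $\Delta$.*

*Proof.* By Lemma 2.2 and nondegeneracy, $\Gamma_d(1,[-1,1])>\Gamma_d(2,T_1)$. So the values cannot be within $o(1)$ of values of one-step schemes. This excludes $z\to1$, where both exponents tend to zero.

It also excludes $z\to0$. Indeed, define $t$ and $g$ as in Lemma 3.4 with $j=1$. Since $e^{\pm a}\le e^{|a|}\le e^a+e^{-a}$, the two level-one variables in (1) are within $(\log2)/\theta_2$ of $|\sum t_i|+\sum g_i$ and $|t_1-t_2|+g_1+g_2$. By Lemma 2.1, these define a one-step scheme.

Compactness now gives a limit. If it had $m=1$, or if its measure were carried by the vertices, it would again be a one-step scheme. The other two assertions follow from nondegeneracy. ∎

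### 4.1. The cavity map

Let $e_-,e_0,e_+$ be the vertices of $\Delta$. A bar denotes the reflection exchanging $e_-$ and $e_+$. Define
$$U(q_1,\dots,q_{d-1})=\sum_\sigma q_1^{\sigma_1}\cdots q_{d-1}^{\sigma_{d-1}}\,z^{k(\sigma)}\,e_{\operatorname{sign}(\sum\sigma_i)},\qquad\Psi=\overline U/|U| ,$$
where $|U|\in[z^d,1]$ is the sum of the coordinates. Appending a sign to $\sigma$ raises $k(\sigma)$ exactly when that sign is nonzero and opposite to the sign of $\sum\sigma_i$. Hence
$$F^{\rm star}(q_1,\dots,q_d)=|U(q_1,\dots,q_{d-1})|\;F^{\rm edge}\big(q_d,\Psi(q_1,\dots,q_{d-1})\big).\tag{10}$$

For signed measures on $\Delta$, put $\langle\mu,\nu\rangle=m^{-1}\iint\big(1-(F^{\rm edge})^m\big)\,d\mu\,d\nu$. The binomial series gives
$$\langle\mu,\nu\rangle=\sum_{l\ge1}c_l(1-z)^l\iint(q_1^-q_2^-+q_1^+q_2^+)^l\,d\mu\,d\nu,\qquad\frac{1-m}{l^2}\le c_l\le1 .\tag{11}$$
Thus $\langle\mu,\mu\rangle$ is a weighted sum of the squares of all moments $\int(q^-)^i(q^+)^{l-i}d\mu$ with $l\ge1$. The weights are at least $c_l(1-z)^l$. This is the positivity on which the interpolation method rests [7].

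### 4.2. Matching moments

*Proof of the upper bound in Theorem 1.2.* Take a minimizer $(z,m,\pi)$. By Tchakaloff's theorem [15], or by Carathéodory's, some probability measure $\pi'$ with at most $\binom{k+2}2$ atoms has the same moments as $\pi$ up to degree $k$.

Replace $\pi$ by $\pi'$ in $\mathcal R$, one argument at a time. By (10), each normalized logarithm depends on the law $\mu$ of one argument through
$$\text{const}+m^{-1}\log(1-m\langle\mu,\nu\rangle)$$
for some probability measure $\nu$. Here $1-m\langle\mu,\nu\rangle\ge z$. So by (11), one replacement changes it by at most $(1-z)^{k+1}/z^2$. In total, (2) changes by at most $4(1-z)^k/z^2$. For $n\ge2$ we may take $k=\lfloor\sqrt{2n}\rfloor-2$. ∎

### 4.3. Almost fixed points

Given $(z,m,\pi)$, define a positive linear operator $L$ on measures by
$$\int f\,d(L\mu)=\frac{\iint|U(q,w)|^mf(\Psi(q,w))\,d\mu(q)\,d\pi^{d-2}(w)}{\int|U|^m\,d\pi^{d-1}} .$$
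Then $L\pi$ is a probability measure, and $L\pi=\pi$ is the cavity equation. Put
$$D=\langle L\pi-\pi,\,L\pi-\pi\rangle .$$
The constants in the next two lemmas are uniform when $z$ stays away from $0$ and $1$, and $m$ stays away from $1$.

**Lemma 4.2.** *The excess is at least $cD^2$. In particular, a minimizer satisfies $L\pi=\pi$, and its support $K$ satisfies $\Psi(K^{d-1})\subset K$.*

*Proof.* Let $\nu=L\pi-\pi$, $a=1-m\langle\pi,\pi\rangle$ and $s=\langle\nu,\pi\rangle$. Both $a$ and $a-ms$ are averages of $(F^{\rm edge})^m$, so they lie in $[z,1]$. By (10),
$$\frac{\partial}{\partial t}\mathcal R(\pi+t\nu)\Big|_{t=0}=d\Big(\frac sa-\frac{s+D}{a-ms}\Big)=-d\,\frac{aD+ms^2}{a(a-ms)}\le-D .$$
The second derivative is bounded on $[0,1]$, because $(1-F^m)/m$ is bounded for both functions $F$. Taking $t=cD$ proves the first claim. If $D=0$, then all moments of $\nu$ vanish by (11), so $\nu=0$. The last claim follows because $\Psi$ is continuous and the weights $|U|^m$ are positive. ∎

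**Lemma 4.3.** *Let $m>0$. For $j\ge1$, every moment of degree at most $l$ of $L^j\pi-\pi$ has absolute value at most $C^{j+l}D^{1/4}$.*

*Proof.* Consider the seminorm
$$\|\mu\|=\frac1m\sup_{q\in\Delta}\Big|\int F^{\rm edge}(q,\cdot)^m\,d\mu\Big| .$$
By (10) and the symmetry of $F^{\rm star}$,
$$|U(q',w)|\,F^{\rm edge}(q,\Psi(q',w))=|U(q,w)|\,F^{\rm edge}(q',\Psi(q,w)).$$
It follows that $\|L\mu\|\le z^{-d}\|\mu\|$. Since $L\pi-\pi$ has total mass zero, Cauchy–Schwarz gives $\|L\pi-\pi\|\le C\sqrt D$.

By telescoping, $\mu=L^j\pi-\pi$ satisfies $\|\mu\|\le C^j\sqrt D$. Its total variation is at most $C^j$. Taking $q=e_0$ in the supremum shows that $|\mu(\Delta)|\le m\|\mu\|$, which handles degree zero. It also gives
$$\langle\mu,\mu\rangle\le2\,|\mu|(\Delta)\,\|\mu\|\le 2C^{2j}\sqrt D .$$
Now (11) bounds the remaining moments. ∎

### 4.4. The support of a minimizer

Let $K$ be the support of a minimizer. Interiors are taken in the plane of $\Delta$.

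**Lemma 4.4.** *The set $K$ has nonempty interior.*

*Proof. Step 1: the vertices.* Start from any $q$ with $q^+>q^-$, and iterate $q\mapsto\overline{\Psi(q,\dots,q)}$. We claim that $e_+$ is an accumulation point of the orbit.

Let $R=q^-/q^+$. For $h>0$, the sequences $\sigma$ with sum $-h$ weigh $R^h$ times as much as those with sum $h$. As $d-1\ge2$, the ratio $R$ strictly decreases unless it is zero. The orbit cannot converge to $e_0$, because near $e_0$ the coordinate $q^+$ is multiplied by at least $(d-1)(q^0)^{d-2}>1$. So it has another accumulation point. That point and its image both have the limiting ratio, which must therefore be zero. On the side $q^-=0$ the map is $q^0\mapsto(q^0)^{d-1}$, and the claim follows.

By Lemmas 4.1 and 4.2, $K$ therefore contains one of $e_\pm$. It contains both, since $\Psi(e_\pm,\dots,e_\pm)=e_\mp$. If $d$ is odd, equal numbers of $e_+$ and $e_-$ also produce $e_0\in K$.

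Let $w^\circ\in K^{d-2}$ consist of equally many copies of $e_+$ and $e_-$, together with one $e_0$ if $d$ is odd. Then
$$\Psi(q,w^\circ)=\bar q .\tag{12}$$
So $K$ is invariant under reflection. It is thus invariant under the projective action of every matrix $U(\cdot,w)$ with $w\in K^{d-2}$.

*Step 2: $e_+$ is not isolated in $K$.* Take a point $q\in K$ that is not a vertex. If $q^-=q^+$, replace it by $\overline{\Psi(e_+,q,\dots,q)}$. After a reflection if needed, we have $q^+>q^-$ and $q\ne e_+$. The orbit of $q$ from Step 1 lies in $K$ and accumulates at $e_+$, but never reaches it.

*Step 3: two flows.* Let $S$ be the linear map with $Se_+=ze_0$ and $Se_0=Se_-=e_-$. Let $x\in K$. If $d\ge4$, form $w$ by replacing one $e_+$ in $w^\circ$ with $x$. Then
$$U(\cdot,w)\ \propto\ zx^+I+x^0S+x^-S^2 .$$
If $d=3$, take $w=\overline{\Psi(x,e_-)}$, which gives $zx^+I+(x^0+x^-)S$.

Let $x\to e_+$ with $x\ne e_+$, and take high powers of these matrices. Since $K$ is closed, it is invariant under $e^{tA}$ for all $t\ge0$, where $A=\alpha S+\beta S^2$ for some $\alpha,\beta\ge0$ with $\alpha+\beta=1$. It is also invariant under the reflected flow.

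In the coordinates $(a,b)=(q^-/q^+,\,q^0/q^+)$, the two vector fields are
$$(a+b+z\beta,\ z\alpha)\qquad\text{and}\qquad(-Ea,\ z\alpha a-Eb),\qquad\text{where }E=1+b+z\beta a .$$
Take a point of $K$ with $q^0>0$. After following the second flow for a short time, it also has $q^+>0$. Now follow the first flow. Then $b=b_0+z\alpha t$ with $b_0>0$, while $a$ grows exponentially. The determinant of the two fields is
$$a^2\big(z\alpha+z^2\alpha\beta-z\beta b+o(1)\big)\qquad(t\to\infty).$$
The bracket tends to $z$ if $\beta=0$, to $-zb_0$ if $\alpha=0$, and to $-\infty$ otherwise. So the fields are linearly independent at some point of $K$. Following one flow and then the other for short positive times fills an open subset of $K$. ∎

A *word* is a composition of maps $\Psi(\cdot,w)$, and its *entries* are the points in the tuples $w$. Words are projective maps from $\Delta$ to itself. We call a word invertible if its matrix is.

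**Lemma 4.5.** *There are an open disc $O$ with closure in $\Delta$, and finitely many words $A_i$ of equal length with entries in $K$, such that each $A_i$ is invertible and $\frac14$-Lipschitz on $\Delta$, and the sets $A_i(O)$ cover the closure of $O$.*

*Proof.* By (12), $\det U(\cdot,w)$ is a nonzero polynomial in $w$. So $\Psi$ is a submersion on a dense open set, and the closure of $\operatorname{int}K$ is invariant under $\Psi$. Step 1 above applies to this closure as well. Hence $e_\pm$ are limits of interior points of $K$.

Write $w^\circ=(e_*,w')$, where $e_*=e_+$ if $d\ge4$ and $e_*=e_0$ if $d=3$. The word that uses $(e_+,\dots,e_+)$ and then $(e_-,\dots,e_-)$ is constant, with value $e_+$. For $d=3$, one more step with $e_-$ changes the value to $e_0$. Move the entries to generic nearby points of $\operatorname{int}K$. We obtain invertible words $A_0$ of fixed length that are arbitrarily close to the constant $e_*$ in $C^1(\Delta)$.

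The polynomial $x\mapsto\det U(\cdot,x,w')$ does not vanish at $e_*$. Using Lemma 4.4, choose a disc $O$ with center $o$ whose reflected closure lies in $\operatorname{int}K$ and avoids the zeros of this polynomial.

If $A_0$ is close enough to the constant $e_*$, then $x\mapsto\Psi(A_0(o),x,w')$ is close to the reflection, by (12). So each $q$ in the closure of $O$ equals $\Psi(A_0(o),x,w')$ for some $x\in K$ near $\bar q$. The word $\Psi(A_0(\cdot),x,w')$ is invertible and $\frac14$-Lipschitz, and it maps $O$ onto a neighborhood of $q$. Compactness gives a finite cover. ∎

### 4.5. The lower bound

We combine the cover with a classical device from cubature: testing a measure against the square of a polynomial that vanishes at all its atoms.

*Proof of the lower bound in Theorem 1.2.* Suppose that no constant $C$ works. Then for every $i$ there is a triple $(z_i,m_i,\pi_i)$ with $m_i>0$, at most $n_i$ atoms, and excess at most $e^{-i\sqrt{n_i}}$. By Lemma 4.1, we may assume that these triples converge to a minimizer. Apply Lemma 4.5 to it, and let $\ell$ be the length of the words. Below, $i$ is large, $L$ and $D$ refer to the $i$-th triple, and constants do not depend on $i$.

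Small independent perturbations of the entries, and of $z$, leave the words $\frac12$-Lipschitz and preserve the covering property. More precisely, each perturbed image of $O$ contains a fixed compact set, and these compact sets cover the closure of $O$. Each fixed neighborhood of an entry has $\pi_i$-measure bounded below, and the weights in $L$ are at least $z_i^d$.

Write $\mathsf B(q,s)$ for the ball in $\Delta$ with center $q$ and radius $s$. It follows that for every positive measure $\mu$ and every $s>0$,
$$\inf_q\,(L^\ell\mu)\big(\mathsf B(q,s/2)\big)\ge c\,\inf_q\mu\big(\mathsf B(q,s)\big),$$
where $q$ ranges over the closure of $O$. Starting from $s=2$, which exceeds the diameter of $\Delta$, we get
$$(L^{\ell j}\pi_i)\big(\mathsf B(q,2^{1-j})\big)\ge c^{\,j}\qquad\text{for all such }q\text{ and all }j\ge1 .\tag{13}$$

Let $k=\lceil\sqrt{2n_i}\,\rceil$. Since $\binom{k+2}2>n_i$, some nonzero polynomial $p(q^-,q^+)$ of degree at most $k$ vanishes at every atom of $\pi_i$. Normalize it so that $\sup_O|p|=1$. Expanding in Chebyshev polynomials on a coordinate square inside $O$ shows that its coefficients are at most $C_1^k$. Consequently $|p|\ge\frac12$ on a ball of radius $C_2^{-k}$ centered in the closure of $O$.

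Apply (13) with $j$ a suitable constant multiple of $k$, and then apply Lemma 4.3. We obtain
$$C_3^{-k}\le\int p^2\,d(L^{\ell j}\pi_i)=\int p^2\,d(L^{\ell j}\pi_i-\pi_i)\le C_4^kD^{1/4}.$$
By Lemma 4.2, the excess is at least $e^{-C_5\sqrt{n_i}}$. This is a contradiction once $i>C_5$. ∎
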